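# Augmented Lagrangian subproblems and monotone affine KKT systems: exact solution at a cost independent of the penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** KKT systems defined by a monotone affine mapping, affine equality constraints and a bounded box are considered. An interior-point algorithm is introduced for the subproblems of the Augmented Lagrangian method with one penalty parameter per constraint. It is proved to find an exact solution in a number of operations that is polynomial in the dimensions and in the logarithm of the circuit imbalance of a fixed matrix. The bound is independent of the penalty parameters, the multipliers, the constant terms and the box. Given any upper estimate of the imbalance, the KKT system itself is solved within the same bound. In particular, separable convex quadratic programs with totally unimodular constraints and finite bounds are solved in a number of operations polynomial in the dimensions alone. Operations are counted in exact real arithmetic with square roots.

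**Key words.** Augmented Lagrangian methods – KKT systems – penalty parameters – complexity – circuit imbalance.

## 1. Introduction

Let $\Omega=\{x\in\mathbb R^n\mid \ell\le x\le u\}$, with finite bounds $\ell<u$, and let $\mathcal P_\Omega$ be the projection onto $\Omega$. Given $F:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^m$, consider the KKT system

$$\mathcal P_\Omega[x-F(x)-\nabla h(x)\lambda]=x,\qquad h(x)=0. \tag{1}$$

Andreani, Birgin, Martínez and Schuverdt [3] studied two Augmented Lagrangian algorithms for (1), without assuming that $F$ is a gradient. Each outer iteration solves, approximately, the subproblem

$$\mathcal P_\Omega[x-G(x)]=x, \tag{2}$$

where

$$G(x)=F(x)+\sum_{i=1}^m\big(\bar\lambda_i+\rho_ih_i(x)\big)\nabla h_i(x). \tag{3}$$

Their Algorithm A1 keeps all the $\rho_i$ equal, whereas Algorithm A2 updates them separately. Their experiments favored A2, which they attributed to the harm that large penalty parameters do to the subproblems. They proved that the parameters stay bounded under nonsingularity assumptions. In general, however, the parameters may diverge, and in A2 they may do so at different speeds. Some recent quadratic programming solvers spread them apart exponentially on purpose [15].

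This raises the question of whether large and unequal penalty parameters make (2) intrinsically harder. We give a complexity bound that does not depend on them when $h$ is affine and $F$ is affine and monotone. Such data can always be written as

$$h(x)=Hx-c,\qquad F(x)=(S+E^TDE)x+f, \tag{4}$$

with $S$ skew-symmetric and $D$ diagonal and positive definite. The matrix $E$ may have no rows. Put

$$B=\begin{pmatrix}E\\H\end{pmatrix},\qquad C=\begin{pmatrix}S&B^T\\-B&0\end{pmatrix}, \tag{5}$$

and let $\nu$ be the order of $C$.

A nonzero vector of a subspace is *elementary* if its support is minimal. The *circuit imbalance* $\kappa(C)$ is the largest ratio between the absolute values of two nonzero entries of an elementary vector of the graph $\{(z,Cz)\}$. By Cramer's rule, if $C$ is an integer matrix whose minors are bounded in absolute value by $\Delta\ge1$, then $\kappa(C)\le\Delta$.

We prove that (2) can be solved exactly with

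$$O\big(\nu^{7.5}\log(2\nu\kappa(C))\big) \tag{6}$$

operations, for all $\rho,\bar\lambda,D,f,c,\ell$ and $u$. The same holds for (1) if some upper bound on $\kappa(C)$ is available. We need neither linear independence, strict complementarity nor uniqueness. An operation is an exact addition, subtraction, multiplication, division, comparison or square root. The length of the intermediate numbers is not analyzed.

Classical interior-point bounds for monotone complementarity problems [8] depend on the size of all the data, including $\rho$. For linear programming, Tardos [12] and Vavasis and Ye [13] obtained bounds that depend only on the constraint matrix, and a scaling-invariant version was given in [4]. Granot and Skorin-Kapov [7] extended the method of Tardos to strictly convex quadratic programs, but their bound depends on the quadratic coefficients, which is where the penalty parameters appear. Végh [14] removed this dependence for separable quadratic network flow problems. We know of no earlier polynomial bound independent of these coefficients for arbitrary totally unimodular constraints. Bound (6) covers that case, general matrices, and mappings that are not gradients.

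The proof builds on ideas from linear programming. Crossing long stretches of the central path in one step goes back to [13], and the piecewise linear picture of the path in logarithmic scale was developed in [1]. The comparison of central points with coordinatewise maxima, and the estimation of these maxima by elementary vectors, come from the theory of straight line complexity [2,5,6]. We add two ingredients. The first is a long step that handles the three rates of decay present in monotone problems. The second is a description of central points in which the penalty parameters enter only through the sides of a box.

Section 2 presents the algorithm. In Section 3 we prove that its output is exact and bound its iterations by a geometric quantity. Section 4 shows that this quantity has a bound independent of the penalty parameters. Section 5 applies the result to (1) and (2), and Section 6 contains conclusions.

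**Notation.** The Euclidean norm is $\|\cdot\|$, and $e$ is a vector of ones. Products, quotients and powers involving vectors are componentwise, and inner products are written $x^Ty$. For a set $\mathcal A$ and a positive vector $v$, we write $\mathcal A/v=\{z/v\mid z\in\mathcal A\}$. Two nonnegative numbers are *within a factor* $\Gamma$ if each is at most $\Gamma$ times the other.

## 2. Model algorithm

In Sections 2–4 we consider (2) with $G(x)=Mx+q$, where $x^TMx\ge0$ for all $x$. Let $N=2n$ and

$$\mathcal A=\{(s,y)\in\mathbb R^N\times\mathbb R^N\mid s=(x-\ell,\,u-x),\ y=(y',y''),\ y'-y''=G(x),\ x\in\mathbb R^n\}.$$

The solutions of (2) correspond to the points of $\mathcal A$ with $s\ge0$, $y\ge0$ and $s^Ty=0$. Such a point exists by Brouwer's theorem.

The affine space $\mathcal A$ has dimension $N$. Its direction space $\mathcal A_0$ satisfies

$$\Delta s^T\Delta y=\Delta x^TM\Delta x\ge0\quad\text{for all }(\Delta s,\Delta y)\in\mathcal A_0. \tag{7}$$

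A *target* with parameter $\mu>0$ is a positive vector $v=(a,b)\in\mathbb R^N\times\mathbb R^N$ such that $ab=\mu e$. For any target, (7) gives $\xi^T\eta\ge0$ for all $(\xi,\eta)\in\mathcal A_0/v$. Hence $(\xi,\eta)\mapsto\xi+\eta$ is injective on $\mathcal A_0/v$, and so it maps that space onto $\mathbb R^N$. Consequently, there are unique vectors $d=d(v)$ and $\beta=\beta(v)$ such that

$$(e+d,\,e-d)\in\mathcal A/v,\qquad(\beta,\,2e-\beta)\in\mathcal A_0/v. \tag{8}$$

We call $v$ *centered* if $\|d(v)\|\le1/2$.

An *exponent vector* is a vector $\gamma=(\alpha,2e-\alpha)$ with $\alpha\in\{0,1,2\}^N$. If $v$ is a target with parameter $\mu$ and $t>0$, then $vt^\gamma$ is a target with parameter $\mu t^2$.

To handle constant terms we use an additional index $0$, with the conventions $z_0=v_0=1$ and $\gamma_0=0$.

**Algorithm P.**

Let $\varepsilon=1/(16N^2)$ and $\theta=1/(8\sqrt N)$.

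**Step 1.** *Starting target*

Put $x_c=(\ell+u)/2$ and $\mu=1+\|(u-\ell)G(x_c)\|$. Set $a=(x_c-\ell,\,u-x_c)$, $b=\mu e/a$ and $v=(a,b)$.

**Step 2.** *Centering*

Do the following twice: compute $d=d(v)$ and replace $v=(a,b)$ by $\big(a(e+d),\,b/(e+d)\big)$. Using the second $d$, set $z=(e,\,e-d^2)$.

**Step 3.** *Estimate the exponents*

For each $j$, let $\alpha_j$ be an element of $\{0,1,2\}$ nearest to $\beta_j(v)$. Set $\gamma=(\alpha,2e-\alpha)$.

**Step 4.** *Compute a tableau*

Apply Gaussian elimination with partial pivoting to a $2N\times N$ matrix whose columns span $\mathcal A_0/v$. This gives a matrix $L$ with the same column space and entries in $[-1,1]$, whose pivot rows form a submatrix of determinant $\pm1$. Let $I$ be the set of pivot rows and $I_0=I\cup\{0\}$. Compute the coefficients $T_{jl}$ such that $\mathcal A/v$ is the set of solutions $\zeta$ of

$$\zeta_j=T_{j0}+\sum_{l\in I}T_{jl}\zeta_l,\qquad j\notin I_0. \tag{9}$$

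**Step 5.** *Long step*

Test whether

$$|T_{jl}|\le\varepsilon\quad\text{for all } j\notin I_0,\ l\in I_0\text{ with }\gamma_j\ne\gamma_l. \tag{10}$$

If (10) fails, set $t=1$. If it holds, set

$$t=\max\big\{(|T_{jl}|/\varepsilon)^{1/(\gamma_j-\gamma_l)}\ \big|\ j\notin I_0,\ l\in I_0,\ \gamma_j>\gamma_l\big\}, \tag{11}$$

where an empty maximum is zero.

- If $t=0$, stop. Return the point of $\mathcal A$ whose coordinate $l\in I$ is $v_lz_l$ when $\gamma_l=0$ and is zero otherwise.
- If $t>0$, replace $v$ by $vt^\gamma$.

**Step 6.** *Short step*

Replace $v=(a,b)$ by $(a,(1-\theta)b)$ and return to Step 2.

*Remark 1.* (i) An iteration costs $O(n^3)$ operations, since the exponents in (11) are $1$ or $1/2$. The algorithm uses only $M,q,\ell,u$. It needs no condition number and no decomposition of $M$.

(ii) The point $(s,y)=(a(e+d),b(e-d))$ satisfies $y=b+(b/a)(a-s)$. This is a first-order multiplier formula with separate penalty parameters $b_j/a_j$. The long step multiplies each of them by $t^2$, $1$ or $t^{-2}$.

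(iii) Steps 2 and 6 form a short-step interior-point method close to that of [10]. Classifying indices into three groups is familiar from the local analysis of degenerate complementarity problems [9].

## 3. Finite convergence to exact solutions

**Lemma 1.** *Let $v$ be a target and let $\gamma=(\alpha,2e-\alpha)$ be an exponent vector. Then*

$$\|d(v)\|\le\|z-e\|\ \text{ for all }z\in\mathcal A/v,\qquad\|\beta(v)-\alpha\|\le\|g-\gamma\|\ \text{ for all }g\in\mathcal A_0/v.$$

*Proof.* In the first case put $w=d(v)$ and $(\xi,\eta)=z-e$. In the second put $w=\beta(v)-\alpha$ and $(\xi,\eta)=g-\gamma$. In both cases (8) gives $(w-\xi,-w-\eta)\in\mathcal A_0/v$. Thus $(w-\xi)^T(w+\eta)\le0$, which is equivalent to

$$\|w-\tfrac12(\xi-\eta)\|\le\tfrac12\|\xi+\eta\|.$$

Therefore $\|w\|\le\frac12(\|\xi-\eta\|+\|\xi+\eta\|)\le\|(\xi,\eta)\|$. □

When we discuss a single iteration, $v$ and $z$ denote the vectors obtained at the end of Step 2.

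**Lemma 2.** *At every iteration, $z\in\mathcal A/v$, $\|z-e\|\le1/16$, and $v$ is centered. If $t>0$, then $vt^\gamma$ is centered. If $t=0$, the returned point gives a solution of (2).*

*Proof.* At Step 1, the point with $s=a$ and $y=b+(G(x_c),0)$ belongs to $\mathcal A$. After division by the starting target, its distance from $e$ is $\|(u-\ell)G(x_c)\|/(2\mu)\le1/2$. So the starting target is centered, by Lemma 1.

Suppose that an iteration begins with a centered target. After one pass of Step 2, the point $(a(e+d),b(e-d))\in\mathcal A$, divided by the new target, equals $(e,e-d^2)$. Its distance from $e$ is at most $\|d\|^2$. By Lemma 1, the second $d$ has norm at most $1/4$. This proves the assertions on $z$ and $v$.

Assume that (10) holds, so that $t\le1$. For $\tau>0$, the space $\mathcal A/(v\tau^\gamma)$ is described by (9) with coefficients

$$T_{jl}(\tau)=T_{jl}\,\tau^{\gamma_l-\gamma_j}.$$

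Let $\tau\in[t,1]$ be positive. If $\gamma_j=\gamma_l$, the coefficient does not change. Otherwise it keeps its sign and, by (10) and (11), its absolute value remains at most $\varepsilon$. Hence

$$|T_{jl}(\tau)-T_{jl}|\le\varepsilon\quad\text{for all }j,l. \tag{12}$$

Let $z(\tau)$ be the point of $\mathcal A/(v\tau^\gamma)$ that agrees with $z$ on $I$. Then

$$\|z(\tau)-z\|\le\sqrt N\,(N+1)\tfrac{17}{16}\,\varepsilon\le\tfrac18, \tag{13}$$

and so $\|z(\tau)-e\|\le3/16$.

If $t=0$, the points $v\tau^\gamma z(\tau)\in\mathcal A$ are positive for all $\tau\in(0,1]$, and their products $s_jy_j$ are at most $2\mu\tau^2$. As $\tau\to0$ they converge to the returned point, because the coordinates in $I$ parametrize $\mathcal A$. That point is therefore nonnegative and complementary.

If $t>0$, then $\mathcal A/(vt^\gamma)$ contains a point within $3/16$ of $e$. This is also true when (10) fails, since then $t=1$. So $vt^\gamma$ is centered. After Step 6, the corresponding distance is at most

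$$\frac{3/16+\theta\sqrt N}{1-\theta}\le\frac5{14}.$$

Thus the next iteration also begins with a centered target. □

We now identify the places where a long step can be interrupted. Let $\widehat{\mathcal A}\subset\mathbb R^{1+2N}$ be the span of $\{1\}\times\mathcal A$. It has dimension $N+1$. Fix a matrix whose columns form a basis of it, and let $\pi_J$ be its minor with rows $J\subset\{0,\dots,2N\}$, where $|J|=N+1$. For a target $v$ and an exponent vector $\gamma$, define

$$\pi_J(v)=|\pi_J|\Big/\prod_{j\in J}v_j,\qquad\gamma(J)=\sum_{j\in J}\gamma_j\in\{0,\dots,2N\}.$$

The absolute values of the maximal minors of any basis matrix of $\widehat{\mathcal A}/v$ are proportional to the numbers $\pi_J(v)$.

Let $\omega=\varepsilon(3N+3)^{-(N+1)}$. We call $v$ *$\gamma$-critical* if there are $J,J'$ such that

$$\gamma(J)\ne\gamma(J'),\qquad\min\{\pi_J(v),\pi_{J'}(v)\}\ge\omega\max_{J''}\pi_{J''}(v).$$

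**Lemma 3.** *Let $\bar\gamma=(\bar\alpha,2e-\bar\alpha)$ be any exponent vector. At every iteration that does not stop, at least one of the targets $v$ and $vt^\gamma$ is $\bar\gamma$-critical.*

*Proof.* The matrix

$$V=\begin{pmatrix}1&0\\z&L\end{pmatrix}$$

is a basis matrix of $\widehat{\mathcal A}/v$, with entries bounded in absolute value by $2$. Its minor with rows $I_0$ is $\pm1$. By (9), each row $j\notin I_0$ is the combination of the rows $l\in I_0$ with coefficients $T_{jl}$. Hence the minor with rows $(I_0\setminus\{l\})\cup\{j\}$ is $\pm T_{jl}$. No maximal minor exceeds $(3N+3)^{N+1}$ in absolute value. Therefore, if $|T_{jl}|>\varepsilon$ for some pair with $\bar\gamma_j\ne\bar\gamma_l$, then $v$ is $\bar\gamma$-critical.

Suppose that there is no such pair. Let $g\in\mathcal A_0/v$ be determined by $g_l=\bar\gamma_lz_l$ for $l\in I$. Since $\bar\gamma_0=0$,

$$g_j-\bar\gamma_jz_j=\sum_{l\in I_0}T_{jl}(\bar\gamma_l-\bar\gamma_j)z_l,\qquad j\notin I_0.$$

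The estimate used in (13) gives $\|g-\bar\gamma z\|\le1/4$. Also $\|\bar\gamma z-\bar\gamma\|\le1/8$. By Lemma 1, $\|\beta(v)-\bar\alpha\|\le3/8$. So Step 3 chooses $\gamma=\bar\gamma$, and (10) holds.

Since the algorithm does not stop, $t>0$. By (11), some pair with $\gamma_j>\gamma_l$ has $|T_{jl}(t)|=\varepsilon$. Form a basis matrix of $\widehat{\mathcal A}/(vt^\gamma)$ by keeping the rows $I_0$ of $V$ and computing the others with the coefficients $T_{jl}(t)$. By (12), its entries are bounded in absolute value by $2+2(N+1)\varepsilon\le3$. Its minors with rows $I_0$ and $(I_0\setminus\{l\})\cup\{j\}$ have absolute values $1$ and $\varepsilon$. Hence $vt^\gamma$ is $\bar\gamma$-critical. □

We say that problem (2) has *profile* $(K,\Gamma)$ if $(0,\infty)$ can be partitioned into at most $K$ intervals with the following property. For each interval there are a positive vector $\bar a\in\mathbb R^N$ and a vector $\bar\alpha\in\{0,1,2\}^N$ such that $a_j$ is within a factor $\Gamma$ of $\bar a_j\mu^{\bar\alpha_j/2}$, for every $j$ and every centered target $(a,b)$ whose parameter $\mu$ lies in that interval.

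**Theorem 1.** *If (2) has profile $(K,\Gamma)$, then Algorithm P returns a solution after $O(Kn^{5/2}\log(2n\Gamma))$ iterations.*

*Proof.* Write $\sigma=-\frac12\log\mu$. Fix an interval of the profile, and let $\bar\gamma=(\bar\alpha,2e-\bar\alpha)$ be its exponent vector. Since $b=\mu e/a$, every coordinate $v_j$ of a centered target with parameter in this interval is within a factor $\Gamma$ of a fixed multiple of $\mu^{\bar\gamma_j/2}$. So, for each $J$ with $\pi_J\ne0$, there is an affine function $\psi_J$ of slope $\bar\gamma(J)$ such that

$$|\log\pi_J(v)-\psi_J(\sigma)|\le(N+1)\log\Gamma.$$

The function $\psi=\max_J\psi_J$ is convex and piecewise affine on $\mathbb R$, with integer slopes between $0$ and $2N$. It has at most $2N$ breakpoints.

Put
$$\Theta=\log(1/\omega)+2(N+1)\log\Gamma=O(n\log(2n\Gamma)).$$
If a centered target with parameter in the interval is $\bar\gamma$-critical, then two functions $\psi_J$ with different slopes are at least $\psi(\sigma)-\Theta$ at $\sigma$. If $\psi$ were affine on $[\sigma-\Theta-1,\sigma+\Theta+1]$, one of the two slopes would differ from that of $\psi$ by at least $1$. The corresponding function would exceed $\psi$ at an endpoint, which is impossible. So $\sigma$ is within $\Theta+1$ of a breakpoint.

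Taking all the intervals together, we obtain at most $2NK$ windows of length $2\Theta+2$ that contain all such values of $\sigma$.

For an iteration $k$ that does not stop, let $\sigma_k$ and $\sigma_k'$ correspond to $v$ and $vt^\gamma$. By Steps 5 and 6,

$$\sigma_k\le\sigma_k',\qquad\sigma_k'+\theta/2\le\sigma_{k+1}.$$

At most $K-1$ iterations have their two parameters in different intervals. For every other iteration that does not stop, Lemmas 2 and 3 show that $\sigma_k$ or $\sigma_k'$ lies in a window. Each window contains at most $1+(4\Theta+4)/\theta$ terms of either sequence. The number of iterations is therefore at most

$$K+4NK\big(1+(4\Theta+4)/\theta\big)=O\big(Kn^{5/2}\log(2n\Gamma)\big).$$

By Lemma 2, the output is a solution. □

## 4. Independence of the penalty parameters

In this section we assume that

$$M=S+B^TRB, \tag{14}$$

where $S$ is skew-symmetric, $B\in\mathbb R^{r\times n}$ and $R=\operatorname{diag}(R_1,\dots,R_r)$ with all $R_i>0$. Let $C$ be formed from $S$ and $B$ as in (5), and write $\kappa=\kappa(C)$ and $\nu=n+r$.

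The space $\mathcal A_0$ depends on $R$. We replace it by a space that does not, by treating $RB\Delta x$ as a free variable $w$:

$$\mathcal W=\{(\Delta s,\Delta y,p,w)\mid\Delta s=(\xi,-\xi),\ p=B\xi,\ \Delta y'-\Delta y''=S\xi+B^Tw,\ \xi\in\mathbb R^n\}.$$

This space has dimension $\delta=N+r$. Since $S$ is skew-symmetric,

$$\Delta s^T\Delta y=p^Tw\quad\text{on }\mathcal W. \tag{15}$$

We will use the conformal decomposition theorem [11]: every vector of a subspace of dimension $\delta$ is a sum of at most $\delta$ elementary vectors, each of whose nonzero entries has the sign of the corresponding entry of the given vector.

**Lemma 4.** *The absolute values of the nonzero entries of an elementary vector of $\mathcal W$ are within a factor $\kappa$ of each other.*

*Proof.* For each $j$, the vector with $\Delta y_j'=\Delta y_j''=1$ and no other nonzero entry belongs to $\mathcal W$. An elementary vector in which both of these entries are nonzero is a multiple of that vector, and the assertion is clear.

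Let $g$ be any other elementary vector. Its image $(\xi,w,\Delta y'-\Delta y'',-p)$ lies in the graph of $C$, and the nonzero entries of $g$ and of its image have the same set of absolute values. Suppose that a nonzero vector of the graph had smaller support than this image. We could lift it to $\mathcal W$ by assigning each difference $\Delta y_j'-\Delta y_j''$ to the coordinate used by $g$. The lifted vector would have smaller support than $g$, a contradiction. So the image is elementary, and the assertion follows. □

**Theorem 2.** *Under (14), problem (2) has profile $(2\delta^2,\,3\delta^2\kappa)$, for all $R,q,\ell$ and $u$.*

*Proof.* Fix a solution $x^*$ and a corresponding nonnegative complementary point $(s^*,y^*)\in\mathcal A$. For $\mu>0$, let $\mathcal B(\mu)$ be the set of vectors $(\Delta s,\Delta y,p,w)$ such that, for all $l$ and $i$,

$$\begin{gathered}\Delta s_l\ge-s_l^*,\qquad\Delta y_l\ge-y_l^*,\qquad y_l^*\Delta s_l\le\mu,\qquad s_l^*\Delta y_l\le\mu,\\ |p_i|\le\sqrt{\mu/R_i},\qquad|w_i|\le\sqrt{\mu R_i}.\end{gathered}\tag{16}$$

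This is a box, possibly unbounded, that contains the origin. For $j=1,\dots,N$, let $\varphi_j(\mu)$ be the supremum of $s_j^*$ and the entries $\Delta s_j$ of the elementary vectors of $\mathcal W$ that lie in $\mathcal B(\mu)$.

Let $(a,b)$ be a centered target with parameter $\mu$. We first show that $a_j$ is within a factor $3\delta^2$ of $\varphi_j(\mu)$.

The point $(s,y)=(a(e+d),b(e-d))$ belongs to $\mathcal A$ and satisfies

$$s\ge a/2,\qquad y\ge b/2,\qquad s^Ty\le N\mu.$$

Let $x$ be the corresponding point of $\Omega$ and let $p=B(x-x^*)$. Then

$$g=(s-s^*,\ y-y^*,\ p,\ Rp)\in\mathcal W.$$

By (15),

$$s^Ty^*+y^Ts^*+p^TRp=s^Ty\le N\mu.$$

All the summands on the left are nonnegative, so $g\in N\mathcal B(\mu)$. Each term of a conformal decomposition of $g$ also lies in this box. Looking at the entry $\Delta s_j$, we obtain

$$a_j\le2s_j\le2(1+\delta N)\varphi_j(\mu)\le3\delta^2\varphi_j(\mu). \tag{17}$$

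For the opposite inequality, take any $\tilde g=(\Delta s,\Delta y,\tilde p,\tilde w)\in\mathcal W\cap\mathcal B(\mu)$. The vectors $\tilde s=s^*+\Delta s$ and $\tilde y=y^*+\Delta y$ are nonnegative. For each $l$, at most one of $s_l^*,y_l^*$ is nonzero. Hence (15) and (16) give

$$\tilde s^T\tilde y=\Delta s^Ty^*+\Delta y^Ts^*+\tilde p^T\tilde w\le(N+r)\mu.$$

Applying (15) to $g-\tilde g$, we get

$$(s-\tilde s)^T(y-\tilde y)=(p-\tilde p)^T(Rp-\tilde w)\ge\sum_{i=1}^r\Big(R_ip_i^2-2\sqrt{\mu R_i}\,|p_i|-\mu\Big)\ge-2r\mu.$$

Consequently,

$$\tilde s^Ty\le s^Ty+\tilde s^T\tilde y+2r\mu\le(2N+3r)\mu\le3\delta\mu.$$

Since $y_j\ge\mu/(2a_j)$, it follows that $s_j^*+\Delta s_j\le6\delta a_j$. This includes the case $\tilde g=0$, so

$$\varphi_j(\mu)\le6\delta a_j\le3\delta^2a_j. \tag{18}$$

It remains to describe $\varphi_j$. In absolute value, each finite nonzero bound in (16) is one of

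$$s_l^*,\quad y_l^*,\quad\mu/s_l^*,\quad\mu/y_l^*,\quad\sqrt{\mu/R_i},\quad\sqrt{\mu R_i}, \tag{19}$$

where only the positive $s_l^*$ and $y_l^*$ are used. By complementarity, (19) contains at most $2\delta$ functions. Each is a positive multiple of $1$, $\mu^{1/2}$ or $\mu$.

There are finitely many elementary vectors $\hat g$ of $\mathcal W$ whose entry $\Delta s_j$ equals $1$. For each of them, the largest $\tau\ge0$ with $\tau\hat g\in\mathcal B(\mu)$ is a minimum of quotients. Each numerator is zero or a function in (19), and each denominator is the absolute value of a nonzero entry of $\hat g$.

Which bounds occur in this minimum depends only on the signs of $\hat g$, and not on $\mu$. At least one occurs, by (18) applied to the starting target. By Lemma 4, the denominators lie in $[1/\kappa,\kappa]$.

Replace all the denominators by $1$. We conclude that $\varphi_j$ is within a factor $\kappa$ of a function $\hat\varphi_j$ that is a maximum of minima of fixed subsets of the functions (19) and zero. By (17), $\hat\varphi_j$ is not identically zero, and so it is positive everywhere.

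Two distinct functions in (19) coincide for at most one $\mu>0$. Their crossing points divide $(0,\infty)$ into at most $1+\delta(2\delta-1)\le2\delta^2$ intervals. On each interval the functions (19) have a fixed order, so every $\hat\varphi_j$ equals a single one of them. Together with (17) and (18), this proves the theorem. □

Theorems 1 and 2, with $\delta\le2\nu$, give the main result.

**Theorem 3.** *Assume (14). For all positive diagonal matrices $R$, all $q$ and all finite bounds $\ell<u$, Algorithm P finds an exact solution of (2) in*

$$O\big(\nu^2n^{5/2}\log(2\nu\kappa(C))\big)$$

*iterations, each requiring $O(n^3)$ operations. The implied constants are absolute.*

*Remark 2.* (i) Rescaling the variables, with the reciprocal rescaling of the multipliers, maps centered targets to centered targets and preserves the profile. Rescaling the rows of $B$ can be absorbed into $R$. So in Theorem 3 we may replace $(S,B)$ by $(D_1SD_1,\,D_2BD_1)$ for any positive diagonal matrices $D_1,D_2$. The algorithm does not need to know the best scaling.

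(ii) Theorem 3 would not follow from a bound in terms of the imbalance of $M$, even after rescaling. Let $S=0$ and let $B$ be the edge–node incidence matrix of an orientation of the complete graph on four nodes. Then $\kappa(C)=1$, and $-M_{ij}$ is the weight of the edge $ij$. For every $M'=D_1MD_2$, a coordinate vector together with the corresponding column of $M'$ is elementary in the graph of $M'$. Using columns $2$ and $4$, we get

$$\kappa(M')^2\ge\frac{M_{12}M_{34}}{M_{32}M_{14}}.$$

The right-hand side is unbounded when the weights vary separately.

## 5. Augmented Lagrangian subproblems and KKT systems

Assume now that $F$ and $h$ have the form (4). The mapping (3) is then affine, and its matrix has the form (14) with $B$ as in (5). The diagonal of $R$ consists of the diagonal of $D$ followed by the penalty parameters. Forming this matrix costs $O(\nu^3)$ operations, so Theorem 3 has the following consequence.

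**Corollary 1.** *Under (4), every subproblem of Algorithms A1 and A2 of [3] can be solved exactly within the bound (6). This holds whether or not the penalty parameters remain bounded, and whether or not the constraints are consistent.*

The bound does not depend on the size of the box. We can therefore solve (1) directly, by placing the multipliers in a sufficiently large safeguarding box.

**Theorem 4.** *Assume (4), and let a number $\bar\kappa\ge\kappa(C)$ be given. Within the bound (6), which does not depend on $\bar\kappa$, one can either find an exact solution of (1) or establish that $\{x\in\Omega\mid h(x)=0\}$ is empty.*

*Proof.* Compute

$$\Lambda=1+\bar\kappa\sum_{i=1}^n\max_{x\in\Omega}|F_i(x)|.$$

Apply Algorithm P to the mapping

$$(x,\lambda)\mapsto\big(F(x)+H^T\lambda,\ -h(x)\big) \tag{20}$$

on the box $\Omega\times[-\Lambda,\Lambda]^m$. Its matrix has the form (14), with $S$, $B$ and $R$ replaced by

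$$\begin{pmatrix}S&H^T\\-H&0\end{pmatrix},\qquad\begin{pmatrix}E&0\end{pmatrix},\qquad D.$$

The associated skew-symmetric matrix is $C$, up to a simultaneous permutation of rows and columns. By Theorem 3, we obtain a solution $(x,\lambda)$ within the bound (6). If $h(x)=0$, it solves (1). It remains to show that $h(x)=0$ whenever the constraints are consistent.

In that case the variational inequality defined by $F$ on the feasible polytope has a solution $x^*$. By Farkas' lemma, there are $\lambda^*$ and $y^*$ with

$$H^T\lambda^*-y^*=-F(x^*), \tag{21}$$

where $y_j^*>0$ only if $x_j^*=\ell_j$, and $y_j^*<0$ only if $x_j^*=u_j$.

After padding with zeros, (21) expresses $-F(x^*)$ as a combination of columns of the matrix $(C\ \ -\mathrm{Id})$. By Carathéodory's theorem, we may choose $(\lambda^*,y^*)$ with the same sign restrictions so that the columns used are linearly independent. Complete them to a basis matrix $Z$ made of columns of $(C\ \ -\mathrm{Id})$.

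Each column of $Z^{-1}$ is either a signed coordinate vector or, together with an entry $1$, forms an elementary vector of the kernel of $(C\ \ -\mathrm{Id})$. That kernel is the graph of $C$. Hence the entries of $Z^{-1}$ are bounded in absolute value by $\kappa(C)$, and

$$\|\lambda^*\|_\infty\le\kappa(C)\|F(x^*)\|_1<\Lambda.$$

The monotonicity of (20) gives

$$h(x)^T(\lambda-\lambda^*)\le(F(x)+H^T\lambda)^T(x-x^*)-(y^*)^T(x-x^*)\le0.$$

On the other hand, $\lambda$ maximizes $h(x)^T\lambda$ over $[-\Lambda,\Lambda]^m$. So the left-hand side is at least $(\Lambda-\|\lambda^*\|_\infty)\|h(x)\|_1$. Therefore $h(x)=0$. □

**Corollary 2.** *Let $H\in\mathbb Z^{m\times n}$ have all its minors bounded in absolute value by $\Delta\ge1$. For arbitrary real data $D_j\ge0$, $f$, $c$ and finite bounds $\ell<u$, the problem*

$$\text{Minimize }\sum_{j=1}^n\Big(\tfrac12D_jx_j^2+f_jx_j\Big)\quad\text{subject to }Hx=c,\ \ \ell\le x\le u$$

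*can be solved exactly, or shown to be infeasible, with $O\big((n+m)^{7.5}\log(2(n+m)\Delta)\big)$ operations. If $H$ is totally unimodular, the bound depends only on $n$ and $m$.*

*Proof.* Take $S=0$, and let $E$ consist of the rows of the identity for which $D_j>0$. The minors of $B$ are bounded in absolute value by $\Delta$. The graph of $C$ is the product of the graphs of $B^T$ and $-B$, so $\kappa(C)\le\Delta$. Hadamard's inequality supplies a computable $\bar\kappa$. The conclusion follows from Theorem 4, since KKT points of a convex program are minimizers. □

## 6. Conclusions

For monotone affine KKT systems on a bounded box, the Augmented Lagrangian subproblems can be solved exactly within one operation bound, whatever the sizes and ratios of the penalty parameters. The parameters affect where the central points change their rate of decay. Up to the factor allowed in the profile, however, the number of such changes is always $O(\nu^2)$. The same fact gives a bound for convex quadratic programming that is independent of the separable quadratic coefficients.

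These are results about exact arithmetic, and they do not contradict the effects of large parameters on floating-point solvers discussed in [3]. We have not tested Algorithm P numerically or tried to optimize the exponent in (6). We also do not claim strong polynomiality in the Turing model, which [14] achieves for network flows. That would require eliminating the square roots and controlling the length of the iterates.

Removing the dependence on $\kappa(C)$ altogether would settle the strongly polynomial solvability of linear programming in this model. A more accessible question is whether Theorem 1, which involves only the profile, can be combined with the methods of [5] to remove that dependence for separable quadratic generalized flow problems.

## References

1. X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry 2, pp. 140–178 (2018).
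2. X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh. *Interior point methods are not worse than Simplex*, Proceedings of FOCS (2022).
3. R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt. *Augmented Lagrangian methods under the Constant Positive Linear Dependence constraint qualification*, Mathematical Programming 111, pp. 5–32 (2008).
4. D. Dadush, S. Huiberts, B. Natura and L. A. Végh. *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, Mathematical Programming 204, pp. 135–206 (2024).
5. D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh. *A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column*, Proceedings of STOC (2024).
6. D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh. *Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time*, arXiv:2610.26073 (2026).
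7. F. Granot and J. Skorin-Kapov. *Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm*, Mathematical Programming 46, pp. 225–236 (1990).
8. M. Kojima, S. Mizuno and A. Yoshise. *A polynomial-time algorithm for a class of linear complementarity problems*, Mathematical Programming 44, pp. 1–26 (1989).
9. S. Mizuno. *A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition*, Mathematics of Operations Research 21, pp. 382–400 (1996).
10. F. Permenter. *Log-domain interior-point methods for convex quadratic programming*, Optimization Letters 17, pp. 1613–1631 (2023).
11. R. T. Rockafellar. *The elementary vectors of a subspace of $\mathbb R^N$*. In: Combinatorial Mathematics and its Applications, University of North Carolina Press, 1969, pp. 104–127.
12. É. Tardos. *A strongly polynomial algorithm to solve combinatorial linear programs*, Operations Research 34, pp. 250–256 (1986).
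13. S. A. Vavasis and Y. Ye. *A primal-dual interior point method whose running time depends only on the constraint matrix*, Mathematical Programming 74, pp. 79–120 (1996).
14. L. A. Végh. *A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives*, SIAM Journal on Computing 45, pp. 1729–1761 (2016).
15. P. C. N. Verheijen, D. Goswami and M. Lazar. *SuperADMM: solving quadratic programs faster with dynamic weighting ADMM*, arXiv:2506.11608 (2025).
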